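\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{\ensuremath{\boldsymbol{\mathcal{H}}}\!\!}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Hy}[1]{$\mathcal{H}$\ref{#1}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{$\blacktriangleright$ #1}\ }
\DeclareMathOperator{\dist}{dist}

\title{The Price of Confidence in Stochastic Gradient Descent}
\author{Claude}
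\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High probability rates for biased stochastic gradient descent (SGD) on {\L}ojasiewicz landscapes carry a constant that depends on the confidence level $1-\delta$ in an unspecified way, through a final hitting time. We show that this dependence has a phase transition. Take learning rates of order $n^{-s}$, and saddles of homogeneous type whose largest {\L}ojasiewicz exponent is $\beta>\frac12$. For every admissible bias, the $(1-\delta)$-quantile of the final hitting time is of order $(\ln\frac1\delta)^{1/(1-2\beta s)}$ if $s<\frac1{2\beta}$, and polynomial in $\frac1\delta$ if $s=\frac1{2\beta}$. If $s>\frac1{2\beta}$, it can outgrow any prescribed function. This happens on a fixed analytic landscape with three stationary points, under Gaussian noise and an arbitrarily small analytic bias. There, SGD converges almost surely to a nondegenerate global minimizer, while its expected loss converges arbitrarily slowly.
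\end{abstract}

\section*{Introduction}

On a nonconvex loss landscape $F$, the iterates $(\theta_n)_{n\geq0}$ of SGD may rest near several critical levels before they settle at a random final level $F_\star$. The {\L}ojasiewicz inequality governs the approach to that last level. It says nothing about how long the earlier rests can be.

\cite[Theorem~1.17]{Lou24} gives rates for biased SGD from an arbitrary starting point. They take the form
\[
\P\big(F(\theta_n)-F_\star\leq C_\delta u_n\big)\geq1-\delta,\quad n\geq1,
\]
for explicit sequences $u_n\to0$. The proof introduces a \emph{final hitting time}, after which the trajectory never leaves a {\L}ojasiewicz neighborhood of its limit. This time is almost surely finite, so it has a finite $(1-\delta)$-quantile $n_\delta$, which is absorbed into $C_\delta$. We ask how $n_\delta$ and $C_\delta$ depend on $\delta$. The answer decides whether such a rate can be turned into an iteration budget, or into a rate in expectation.

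Existing results do not settle this. The pathwise rates of \cite{Tad15} have random constants. Those of \cite{DK24,Wei+24,KK26} are localized to suitable events or to trajectories that come close to a minimizer. Tail bounds for the gradient norm, such as \cite{Arm+26}, do not tell a saddle from a minimizer. Saddle avoidance theorems \cite{Pem90,BD96,Qiu+26} concern linearly unstable points and are qualitative. For degenerate points in dimension one, \cite{Pem91,Kar18} determine when convergence to the saddle has positive probability. Slow deterministic dynamics are also known: exponential escape times for gradient descent \cite{Du+17}, and iterated logarithms in gradient flows \cite{HKKP18}.

Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:fast} finds the exact order of the logarithm of the tail of the final hitting time, for learning rate exponents up to a threshold and any admissible bias. Corollary~\ref{crl:mean} deduces unconditional rates in expectation.
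\item Theorem~\ref{thm:slow} shows that, above the threshold, this tail can decay arbitrarily slowly, although all data are analytic and SGD almost surely finds a global minimizer. Corollary~\ref{crl:constant} concludes that $C_\delta$ obeys no bound.
\item Proposition~\ref{prp:unbiased} shows that polynomial rates in expectation fail above the threshold even without bias.
\end{itemize}

Section~\ref{sec:SGD} states and discusses these results. Sections~\ref{sec:fast} and~\ref{sec:slow} prove them, with the help of two lemmas placed in Appendix~\ref{apx}.

\section{Biased Stochastic Gradient Descent}\label{sec:SGD}

Let $(X_n)_{n\geq1}$ be independent copies of a random variable $X$, generating the filtration $(\cF_n)_{n\geq0}$, and write $\E_n=\E[\,\cdot\,|\cF_n]$. Given a measurable oracle $g$ and a deterministic $\theta_0\in\R^m$, consider
\begin{equation}\label{eq:SGD}
\theta_n=\theta_{n-1}-\gamma_ng(X_n,\theta_{n-1}),\quad n\geq1.\tag{SGD}
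\end{equation}
Set $b(\theta)=\E[g(X,\theta)]$, $\xi_n=g(X_n,\theta_{n-1})-b(\theta_{n-1})$ and $t_n=\sum_{l=1}^n\gamma_l$. Below, $\kappa,K>0$ are constants.

\begin{assumption}\label{H:F}
$F\colon\R^m\to\R$ is $\mathcal C^2$ and coercive, has a bounded Hessian and finitely many stationary points, and $\liminf_{\|\theta\|\to\infty}\|\nabla F(\theta)\|^2/F(\theta)>0$.
\end{assumption}

\begin{assumption}\label{H:g}
For all $\theta\in\R^m$,
\begin{gather}
b(\theta)^\top\nabla F(\theta)\geq\kappa\|\nabla F(\theta)\|^2,\qquad\|b(\theta)\|\leq K\|\nabla F(\theta)\|,\label{eq:bias}\\
\E\big[\e^{\|g(X,\theta)-b(\theta)\|^2/K}\big]\leq2,\qquad\operatorname{Cov}(g(X,\theta))\succeq\kappa I.\notag
\end{gather}
\end{assumption}

\begin{assumption}\label{H:gamma}
$(\gamma_n)_{n\geq1}$ is positive and $\gamma_n\asymp n^{-s}$, with $s\in(\frac12,1]$.
\end{assumption}

Condition \eqref{eq:bias} is the bias condition of \cite{Lou24}. It does not require $b$ to be continuous. Assumptions \Hy{H:F}--\ref{H:gamma} imply those of \cite[Theorem~1.7(ii)]{Lou24}, by which $\theta_n$ converges almost surely to a stationary point $\theta_\infty$. Let $F_\star=F(\theta_\infty)$. Fix $\eta>0$, smaller than a third of the distance between any two stationary points. The final hitting time and its quantiles are
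\[
\tau\coloneqq\inf\{n\geq0\colon\|\theta_l-\theta_\infty\|\leq\eta\text{ for all }l\geq n\},
\qquad n_\delta\coloneqq\min\{n\colon\P(\tau>n)\leq\delta\}.
\]
We call \emph{saddle} any stationary point that is not a local minimizer.

\begin{assumption}\label{H:saddle}
There is $\beta\in(\frac12,1)$ such that each saddle $\theta_\star$ has an \emph{order} $k=k(\theta_\star)\geq0$ with $\frac{k+1}{k+2}\leq\beta$ and, near $\theta_\star$,
\[
\|\nabla F(\theta)\|\geq\kappa\|\theta-\theta_\star\|^{k+1},\qquad\|\nabla^2F(\theta)\|\leq K\|\theta-\theta_\star\|^k.
\]
\end{assumption}

Such a saddle has {\L}ojasiewicz exponent $\frac{k+1}{k+2}$. For analytic $F$, the two inequalities say that the first nonconstant term of the Taylor series has degree $k+2$ and no stationary point but the origin. The threshold in all that follows is
\[
s_\star\coloneqq\frac1{2\beta}\in\Big(\frac12,1\Big).
\]

\subsection{Tail Analysis up to the Threshold}

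The proofs for this subsection are in Section~\ref{sec:fast}.

\begin{theorem}\label{thm:fast}
Assume \Hy{H:F}--\ref{H:saddle} and $s\leq s_\star$. Let $\phi_n=n^{1-2\beta s}$ if $s<s_\star$, and $\phi_n=\ln n$ if $s=s_\star$. There exist $c,C>0$ such that:
\begin{enumerate}[\bf(i)]
\item $\theta_\infty$ is almost surely a local minimizer, and $\P(\tau>n)\leq C\e^{-c\phi_n}$, $n\geq1$;
\item if some saddle has exponent $\beta$, and the law of $g(X,\theta)$ has full support for every $\theta$, then $\P(\tau>n)\geq c\,\e^{-C\phi_n}$, $n\geq1$.
\end{enumerate}
\end{theorem}

In case (ii), as $\delta\to0$, we thus have $n_\delta\asymp(\ln\frac1\delta)^{1/(1-2\beta s)}$ if $s<s_\star$, and $\ln n_\delta\asymp\ln\frac1\delta$ if $s=s_\star$.

\begin{corollary}\label{crl:mean}
Assume \Hy{H:F}--\ref{H:saddle}, and that $\nabla^2F$ is positive definite at each local minimizer. Then $\E[|F(\theta_n)-F_\star|]$ is $\mathrm O(n^{-s})$ if $s<s_\star$, and $\mathrm O(n^{-c})$ for some $c>0$ if $s=s_\star$.
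\end{corollary}

The mean dynamics approach a saddle of order $k>0$ at distance $t_n^{-1/k}$, whereas the noise still to come has size $n^{1/2-s}$. These scales agree at $s=\frac12+\frac1{2k+2}$, which equals $s_\star$ when $\beta=\frac{k+1}{k+2}$. This comparison goes back to \cite{Pem91}. The resulting exponent appears in \cite{Kar18}, where it separates avoidance of a one-dimensional degenerate saddle from convergence to it. In our examples, the saddle is almost surely avoided on both sides of the threshold. What changes is the time needed to leave it.

\subsection{Tail Analysis above the Threshold}\label{ssec:slow}

Fix an even integer $k\geq2$. Write the points of $\R^7=\mathbb C^2\times\R^2\times\R$ as $\theta=(z,y,v)$, with $z=(z_+,z_-)$ and $y=(y_+,y_-)$. Let $x=(z,y)$ and $r=\|\theta\|$. Define
\begin{equation}\label{eq:F}
P(\theta)=\frac{r^{k+2}-2v^{k+2}}{k+2}+\frac{r^{k+4}}{k+4},
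\qquad F=\frac{k+4}2\Big((1+P)^{\frac2{k+4}}-1\Big).
\end{equation}
Passing from the polynomial $P$ to $F$ only serves to make the Hessian bounded. With $e$ the last basis vector,
\[
\nabla F=w\nabla P,\qquad\nabla P=a\theta-2v^{k+1}e,\qquad w\coloneqq(1+P)^{-\frac{k+2}{k+4}},\qquad a\coloneqq r^k+r^{k+2}.
\]
The stationary points are $0$ and $\pm e$. At $\pm e$, the polynomial $P$ has Hessian $2I$ and takes its minimum value $-\frac2{(k+2)(k+4)}$. Hence $F$ is analytic and $\inf F<0=F(0)$. The origin is a saddle of order $k$, because $r^k\theta-2v^{k+1}e$ vanishes only at $0$. At infinity, $F\asymp r^2$, $\|\nabla F\|\asymp r$ and $\nabla^2F=\mathrm O(1)$. So \Hy{H:F} and \Hy{H:saddle} hold, with
\[
\beta=\frac{k+1}{k+2},\qquad s_\star=\frac12+\frac1{2k+2}.
\]
We take $\eta$ so small that $F<0$ within distance $\eta$ of $\pm e$.

Introduce the quadratic forms $D=\|z\|^2-\frac12\operatorname{Re}(z_+^2+z_-^2)$ and $Q=\operatorname{Im}(z_+^2)$. For $\varepsilon\in[0,\frac14]$, $\omega\in(0,1)$ and $\sigma>0$, let
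\begin{equation}\label{eq:oracle}
\begin{gathered}
V=\big(\ii\omega Dz_+,\ -\ii Dz_-,\ Qy_+,\ -Qy_-,\ (\|y\|^2-\|z\|^2)v\big),\\
b=w\,(\nabla P-\varepsilon r^{k-2}V),\qquad g(X,\theta)=b(\theta)+\sigma X,\qquad X\sim\mathcal N(0,I_7).
\end{gathered}
\end{equation}
Since $\frac12\|z\|^2\leq D\leq\frac32\|z\|^2$ and $|Q|\leq\|z\|^2$, we have $r^{k-2}\|V\|\leq2r^k\|x\|\leq2\|\nabla P\|$. Therefore
\[
\|b-\nabla F\|\leq2\varepsilon\|\nabla F\|,
\]
and \Hy{H:g} holds. The next theorem is our main result. The proofs for this subsection are in Section~\ref{sec:slow}.

\begin{theorem}\label{thm:slow}
Let $F$ be given by \eqref{eq:F}, assume \Hy{H:gamma} with $s\in(s_\star,1]$, and fix $\sigma>0$ and $\theta_0\in\R^7$. There is $\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and every real sequence $\psi_n\to0$, there exists $\omega\in(0,1)$ such that, for the oracle \eqref{eq:oracle},
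\begin{enumerate}[\bf(i)]
\item $\theta_n$ converges almost surely to a global minimizer of $F$;
\item $\P(F(\theta_n)>0)\geq\psi_n$ for all large $n$.
\end{enumerate}
In particular, $\P(\tau>n)\geq\psi_n$ and $\E[F(\theta_n)-F_\star]\geq|\inf F|\,\psi_n$ for all large $n$.
\end{theorem}

\begin{corollary}\label{crl:constant}
In the setting of Theorem~\ref{thm:slow}, let $\Gamma\colon[1,\infty)\to\R$ be any nondecreasing function and $u_n\to0$ any positive sequence. There exists $\omega$ such that Theorem~\ref{thm:slow}(i) holds and, for all small $\delta$, one has $n_\delta\geq\Gamma(\frac1\delta)$, and every constant $C_\delta$ satisfying
\[
\P\big(F(\theta_n)-F_\star\leq C_\delta u_n\big)\geq1-\delta,\quad n\geq1,
\]
is at least $\Gamma(\frac1\delta)$.
\end{corollary}

For $\gamma_n=\gamma_1n^{-s}$, the example satisfies the standing assumptions of \cite[Theorem~1.17]{Lou24}. The constant in that theorem therefore cannot be bounded in terms of $\delta$, the landscape, the starting point, the learning rates, the noise and the bias constants. All of these stay fixed here, and only $\omega$ varies.

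\begin{remark}
For $k=2$, the polynomial $P$ has degree six and $s_\star=\frac23$. The expected loss gap is $\mathrm O(n^{-s})$ for $s<\frac23$ whatever the admissible bias, and it can be arbitrarily slow for any $s>\frac23$. As $k$ grows, Theorem~\ref{thm:slow} covers every $s\in(\frac12,1]$. Note also that the exponent $s=\frac{1+2\beta}{4\beta}$, which optimizes the local rate of \cite{Lou24} for $\beta>\frac12$, always exceeds $\frac1{2\beta}$.
\end{remark}

The mechanism is the following. While $\theta_n$ approaches the saddle, the bias rotates $z_+$ and $z_-$ with frequencies $\omega$ and $-1$. The variables $y_\pm$ integrate the centered quasiperiodic signal $\pm Q/D$. The descent direction $v$ is damped until $y$ outgrows $z$, and this requires a resonance between the two frequencies. We choose $\omega$ so that every orbit with $z_+z_-\neq0$ eventually meets a strong enough resonance, but orbits with small $z_+/z_-$ wait as long as we please. The use of Liouville frequencies in analytic skew products and time changes is classical in ergodic theory \cite{Fur61,Shk67}. Our contribution is to fit it inside \eqref{eq:bias} and to show that it survives the noise.

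This mechanism needs the bias, since the secants of an analytic gradient trajectory converge \cite{KMP00}. The threshold is nevertheless visible without bias.

\begin{proposition}\label{prp:unbiased}
In the setting of Theorem~\ref{thm:slow}, take $\varepsilon=0$. Then $\theta_n$ converges almost surely to a global minimizer, and $\P(F(\theta_n)>0)\geq(\ln n)^{-C}$ for some $C>0$ and all large $n$.
\end{proposition}

\section{Proofs up to the Threshold}\label{sec:fast}

From now on, $c,C>0$ are constants whose values may vary, and $B(\theta,\rho)$ is an open ball. In this section, \Hy{H:F}--\ref{H:saddle} hold, $s\leq s_\star$ and $N$ is a large integer.

Put $\bar F=F-\inf F+1$. The bounded Hessian gives $\|\nabla F\|^2\leq C\bar F$ and
\begin{equation}\label{eq:descent}
F(\theta_{n+1})-F(\theta_n)\leq-\kappa\gamma_{n+1}\|\nabla F(\theta_n)\|^2-\gamma_{n+1}\nabla F(\theta_n)^\top\xi_{n+1}+C\gamma_{n+1}^2\big(\bar F(\theta_n)+\|\xi_{n+1}\|^2\big).
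\end{equation}
It also gives $\E_n[(F(\theta_{n+1})-F(\theta_n))^2]\leq C\gamma_{n+1}^2\bar F(\theta_n)^2$. Thus $\E_n[\bar F(\theta_{n+1})^2]\leq(1+C\gamma_{n+1}^2)\bar F(\theta_n)^2$, and
\begin{equation}\label{eq:L2}
\sup_n\E[\bar F(\theta_n)^2]<\infty.
\end{equation}

Let $\ell_1<\dots<\ell_J$ be the critical values of $F$, and set $\ell_{J+1}=\ell_J+1$. Local minimizers are isolated stationary points, hence strict. We can thus choose $\eta'\in(0,\eta]$ and $0<d<\frac14\min_i(\ell_{i+1}-\ell_i)$ so that each local minimizer $\theta_\star$ minimizes $F$ on $B(\theta_\star,\eta')$, and
\begin{equation}\label{eq:shell}
F(\theta)\geq F(\theta_\star)+3d\quad\text{if}\quad\eta'/2\leq\|\theta-\theta_\star\|\leq\eta'.
\end{equation}
Let $\mathcal M$ be the union, over the local minimizers, of the sets $B(\theta_\star,\frac{\eta'}2)\cap\{F<F(\theta_\star)+d\}$. Set
\[
\mathcal O_i=\{\ell_i-2d<F<\ell_{i+1}-d\}\setminus\mathcal M,\quad1\leq i\leq J.
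\]
The only stationary points in the compact set $\overline{\mathcal O_i}$ are the saddles of level $\ell_i$.

\begin{lemma}\label{lmm:climb}
With probability at least $1-C\e^{-cN^{1-s}}$, the following hold:
\begin{enumerate}[\bf(i)]
\item $F(\theta_n)\leq\ell_{J+1}-2d$ for some $n\in[N,2N]$;
\item if $n\geq N$ and $F(\theta_n)\leq\ell_{J+1}$, then $\|\theta_{n+1}-\theta_n\|\leq\frac{\eta'}2$ and $F(\theta_{n+1})\leq F(\theta_n)+\frac d2$;
\item if $\ell\in\{\ell_i+d,\ \ell_{i+1}-2d\colon1\leq i\leq J\}$, $n\geq N$ and $F(\theta_n)\leq\ell$, then $F(\theta_l)<\ell+d$ for all $l\geq n$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\{F>\ell_{J+1}-2d\}$ we have $\|\nabla F\|^2\geq c\bar F$. There, \eqref{eq:descent} gives $\E_n[\bar F(\theta_{n+1})]\leq(1-c\gamma_{n+1})\bar F(\theta_n)$. As $\bar F\geq1$, by \eqref{eq:L2}, (i) fails with probability at most $C\e^{-c(t_{2N}-t_N)}$. By \Hy{H:g}, (ii) fails at time $n$ with probability at most $C\e^{-cn^{2s}}$.

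Suppose that (ii) holds and (iii) fails. Then there is $n>N$ with $F(\theta_n)\in(\ell,\ell+\frac d2]$, after which the loss reaches $\ell+d$ before returning to $(-\infty,\ell]$. On $\{\ell\leq F\leq\ell+d\}$, the norm of the gradient is bounded above and away from zero. When $\theta_l$ lies in this set and $l\geq n$, \eqref{eq:descent}, \Hy{H:g} and the Cauchy-Schwarz inequality yield
\[
\E_l\big[\e^{\lambda(F(\theta_{l+1})-F(\theta_l))}\big]\leq\exp\big(-c\lambda\gamma_{l+1}+C(\lambda^2+\lambda)\gamma_{l+1}^2\big)\leq1,
\]
if $\lambda$ is a small multiple of $n^s$. By optional stopping, such a climb from time $n$ has probability at most $\e^{-\lambda d/2}$. We sum over $n\geq N$ and use $s>1-s$.
\end{proof}

The next lemma uses a moving barrier, in the spirit of \cite{KS80}.

\begin{lemma}\label{lmm:steer}
Let $\theta_\star$ be a saddle of order $k$, and put $\beta_\star=\frac{k+1}{k+2}$ and $\varrho=\varrho_N=N^{-s/(k+2)}$. For each $M\geq1$, there is $c>0$ such that, for all large $N$,
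\[
\P\big(\theta_{n+h}\in B(\vartheta',\varrho)\,\big|\,\theta_n=\vartheta\big)\geq c
\]
whenever $\vartheta,\vartheta'\in B(\theta_\star,M\varrho)$, $N\leq n<n+h\leq2N$ and $\frac14N^{2\beta_\star s}\leq h\leq N^{2\beta_\star s}$.
\end{lemma}

\begin{proof}
Let $Z_j=\varrho^{-1}\big(\theta_{n+j}-\vartheta-\frac jh(\vartheta'-\vartheta)\big)$, $0\leq j\leq h$. We have $\gamma_{n+j}/\varrho\asymp\varrho^{k+1}\asymp h^{-1/2}$. If $\|Z_j\|<1$, then $\|b(\theta_{n+j})\|\leq C\varrho^{k+1}$. In that case $Z_{j+1}-Z_j$ has conditional mean $\mathrm O(h^{-1})$, covariance between $\frac chI$ and $\frac ChI$, and third absolute moment $\mathrm O(h^{-3/2})$.

Let $\zeta(u)=(1-\|u\|^2)^+$. The function $\zeta^4$ is $\mathcal C^3$ with compact support. Its gradient is $-8\zeta^3u$ and its Hessian is $48\zeta^2uu^\top-8\zeta^3I$. With $\zeta_j=\zeta(Z_j)$, Taylor's formula gives
\[
\E_{n+j}[\zeta_{j+1}^4]-\zeta_j^4\geq\frac{c\zeta_j^2(1-\zeta_j)-C\zeta_j^3}h-\frac C{h^{3/2}}\geq-\frac{C'}h\zeta_j^4-\frac C{h^{3/2}}.
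\]
The last step holds because the numerator is nonnegative for small $\zeta_j$. The resulting inequality is trivial if $\|Z_j\|\geq1$. As $\zeta_0=1$, we get $\P(\|Z_h\|<1)\geq\E[\zeta_h^4]\geq(1-C'/h)^h-Ch^{-1/2}\geq c$.
\end{proof}

\begin{lemma}\label{lmm:exit}
For large $N$ and $1\leq i\leq J$,
\[
\P\big(\theta_n\in\mathcal O_i\text{ for all }n\in[N,2N]\,\big|\,\cF_N\big)\leq\exp(-cN^{1-2\beta s}).
\]
\end{lemma}

\begin{proof}
We may assume $\ell_i=0$. Let $T=\lfloor N^{2\beta s}/3\rfloor$. The interval $[N,2N]$ contains at least $\frac12N^{1-2\beta s}$ consecutive windows of $3T$ steps. It suffices to show that, from any point of $\mathcal O_i$, the trajectory leaves $\mathcal O_i$ during such a window with probability at least $c$.

\step{Step 1. A bounded Lyapunov function.}
Let $A\geq1$. The constants in this step do not depend on $A$. Let $\mathcal B$ be the union of the balls $\{\|\theta-\theta_\star\|^{k(\theta_\star)+2}\leq AN^{-s}\}$ over the saddles $\theta_\star$ of level $0$. Define
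\[
\Psi(q)=\int_{-\infty}^q\frac{\mathrm du}{(1+u^2)^\beta},\qquad W=\Psi\Big(\frac{N^sF}A\Big).
\]
Since $\beta>\frac12$, the function $\Psi$ is bounded. Moreover $|\Psi''|\leq\Psi'$ and $\Psi'(q+u)\leq2(1+u^2)\Psi'(q)$, so that
\begin{equation}\label{eq:Psi}
\Psi(q+u)\leq\Psi(q)+\Psi'(q)(u+u^2+u^4).
\end{equation}

Suppose that $n\in[N,2N]$ and $\theta_n\in\mathcal O_i\setminus\mathcal B$. Let $r$ be the distance from $\theta_n$ to the nearest saddle of level $0$, and $k$ the order of that saddle. If there is none, take $r=1$ and $k=0$. Then
\[
AN^{-s}\leq r^{k+2}\leq C,\qquad\|\nabla F(\theta_n)\|\asymp r^{k+1},\qquad|F(\theta_n)|\leq Cr^{k+2}.
\]
As $\gamma_{n+1}\leq Cr$, the remainder in the first order expansion of $F(\theta_{n+1})$ about $\theta_n$ is at most $C\gamma_{n+1}^2r^k(1+\|\xi_{n+1}\|)^{k+2}$ in absolute value. Put $u=N^s(F(\theta_{n+1})-F(\theta_n))/A$. Since $\gamma_{n+1}r^k\leq Cr^{2k+2}/A$, for large $A$,
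\[
\E_n[u]\leq-cA^{-1}r^{2k+2},\qquad\E_n[u^2+u^4]\leq CA^{-2}r^{2k+2}.
\]
Furthermore $\Psi'(N^sF(\theta_n)/A)\geq c(AN^{-s}r^{-k-2})^{2\beta}$, and $2k+2\leq2\beta(k+2)$. By \eqref{eq:Psi},
\[
\E_n[W(\theta_{n+1})]-W(\theta_n)\leq-cA^{2\beta-1}/T.
\]
Hence the probability of staying in $\mathcal O_i\setminus\mathcal B$ for $T$ steps is at most $\Psi(\infty)/(cA^{2\beta-1})$. We fix $A$ so that this is at most $\frac14$.

\step{Step 2. Leaving a saddle.}
It remains to treat a trajectory that lies in $\mathcal B$, near a saddle $\theta_\star$ of order $k$, with $2T$ steps left. There are points arbitrarily close to $\theta_\star$ where $F<0$. The gradient flow from such a point converges to another stationary point. For small $\rho$, it therefore crosses the shell $\{\frac\rho2\leq\|\theta-\theta_\star\|\leq\rho\}$, where $F$ drops by at least $\kappa(\frac\rho2)^{k+2}$.

Taking $\rho=M\varrho$ with $M$ large, we find $\vartheta'$ at distance $M\varrho$ from $\theta_\star$ such that
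\[
F\leq(-cM^{k+2}+CM^{k+1})N^{-s}\quad\text{on }B(\vartheta',\varrho).
\]
On $\mathcal B$ we have $W\geq\Psi(-C)>0$. We can thus fix $M$ so that $\sup_{B(\vartheta',\varrho)}W\leq\frac14\inf_{\mathcal B}W$.

By Lemma~\ref{lmm:steer}, the trajectory is in $B(\vartheta',\varrho)$ after $\lfloor N^{2\beta_\star s}/3\rfloor\leq T$ steps with probability at least $c$. From there, by optional stopping for $W\geq0$, it returns to $\mathcal B$ before leaving $\mathcal O_i$ with probability at most $\frac14$. By Step~1, it then leaves $\mathcal O_i$ within $T$ more steps with probability at least $\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
\textbf{(i)} We work on the event of Lemma~\ref{lmm:climb}. If $\theta_n\in\mathcal M$ for some $n\geq N$, the trajectory can neither enter nor jump over the corresponding shell \eqref{eq:shell}. Then $\theta_\infty$ is a local minimizer and $\tau\leq n$.

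For $n\geq2N$, let $i_n$ be the least $i\geq1$ such that $F(\theta_l)\leq\ell_{i+1}-2d$ for some $l\in[N,n]$. This sequence is nonincreasing with values in $\{1,\dots,J\}$, and $\theta_n\in\mathcal O_{i_n}\cup\mathcal M$. For any integer $L\geq1$, it is constant on one of the $J$ intervals $[2^{jL+1}N,2^{(j+1)L+1}N]$, $0\leq j<J$. Lemmas~\ref{lmm:climb} and~\ref{lmm:exit} therefore give
\[
\P\big(\tau>2^{JL+1}N\text{ or $\theta_\infty$ is a saddle}\big)\leq C\e^{-cN^{1-s}}+J^2\e^{-cLN^{1-2\beta s}}.
\]
We take $L=1$ if $s<s_\star$, and $L=\lceil\log_2N\rceil$ if $s=s_\star$.

\textbf{(ii)} Let $\theta_\star$ be a saddle of exponent $\beta$, and fix a large $N_0$. By the full support assumption, $\theta_{N_0}\in B(\theta_\star,2\varrho_{N_0})$ with positive probability. For $N=2^jN_0$, split $[N,2N]$ into at most $4N^{1-2\beta s}$ blocks whose lengths are allowed in Lemma~\ref{lmm:steer}. Apply that lemma on each block, with $M=2$ and $\vartheta'=\theta_\star$. Since $\varrho_N\leq2\varrho_{2N}$, the bounds can be multiplied over successive values of $j$, and
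\[
\P\big(\theta_N\in B(\theta_\star,2\varrho_N)\big)\geq c\,\e^{-C\phi_N},\quad N=2^jN_0.
\]
By (i), $\tau>N$ almost surely on this event. The monotonicity of $\P(\tau>n)$ gives the bound for all $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:mean}]
Let $\chi$ be smooth and nondecreasing, equal to the identity on $[0,d]$ and constant on $[2d,\infty)$. Set $W=\chi(F-F(\theta_\star))$ on $B(\theta_\star,\eta')$ for each local minimizer $\theta_\star$, and $W=\chi(2d)$ elsewhere. Then $W$ has a bounded Hessian, $b^\top\nabla W\geq0$ everywhere, and $b^\top\nabla W\geq cW$ on $\mathcal M$.

Let $\tau'$ be the final hitting time for a radius so small that the corresponding balls around the local minimizers lie in $\mathcal M$. Then
\[
\E[W(\theta_{n+1})]\leq(1-c\gamma_{n+1})\E[W(\theta_n)]+C\gamma_{n+1}\big(\P(\tau'>n)+\gamma_{n+1}\big).
\]
By Theorem~\ref{thm:fast}, the last bracket is $\mathrm O(n^{-q})$, with $q=s$ if $s<s_\star$ and some $q>0$ otherwise. As $n\gamma_n\to\infty$, induction gives $\E[W(\theta_n)]=\mathrm O(n^{-q})$. Finally, $|F(\theta_n)-F_\star|=W(\theta_n)$ on $\{\tau'\leq n\}$, and by \eqref{eq:L2} the complement contributes at most $C\P(\tau'>n)^{1/2}$.
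\end{proof}

\section{Proofs above the Threshold}\label{sec:slow}

We now work in the setting of Section~\ref{ssec:slow}, with $s>s_\star$. Put $R_n=n^{-1/(2k+2)}$. Since $1-s<\frac k{2k+2}$,
\begin{equation}\label{eq:scales}
R_n=\mathrm o(t_n^{-1/k}),\qquad t_l/t_n\leq C(l/n)^{\frac k{2k+2}},\quad l\geq n\geq1.
\end{equation}
Each of the five components $\pi\in\{z_+,z_-,y_+,y_-,v\}$ of $\theta$ obeys
\begin{equation}\label{eq:mult}
\pi_n=\big(1-\gamma_nA^\pi(\theta_{n-1})\big)\pi_{n-1}-\sigma\gamma_nX_n^\pi,
\end{equation}
where
\begin{gather*}
A^{z_+}=w(a-\ii\varepsilon\omega r^{k-2}D),\qquad A^{z_-}=w(a+\ii\varepsilon r^{k-2}D),\\
A^{y_\pm}=w(a\mp\varepsilon r^{k-2}Q),\qquad A^v=w\big(a-2v^k-\varepsilon r^{k-2}(\|y\|^2-\|z\|^2)\big).
\end{gather*}

Let $\partial_\pm$ denote differentiation with respect to the argument of $z_\pm$. For $z\neq0$, let $u=z/\|z\|$ and $\varphi=Q/D=\partial_+\ln D$. We have $D/\|z\|^2=1-\frac14(u_+^2+\bar u_+^2+u_-^2+\bar u_-^2)$. Expanding the logarithm gives
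\begin{equation}\label{eq:series}
\varphi=\sum_{\alpha\in\mathbb N^4\setminus\{0\}}\varphi_\alpha,\qquad
\varphi_\alpha=-\frac{2\ii q_\alpha}{|\alpha|}\,\frac{|\alpha|!}{\alpha!\,4^{|\alpha|}}\,u_+^{2\alpha_1}\bar u_+^{2\alpha_2}u_-^{2\alpha_3}\bar u_-^{2\alpha_4},
\end{equation}
where $q_\alpha=\alpha_1-\alpha_2$ and $p_\alpha=\alpha_3-\alpha_4$. Moreover,
\begin{equation}\label{eq:modes}
\sum_{|\alpha|=n}|\varphi_\alpha|\leq2^{1-n},\qquad(\omega\partial_+-\partial_-)\varphi_\alpha=2\ii(q_\alpha\omega-p_\alpha)\varphi_\alpha.
\end{equation}

We first show that very good rational approximations of $\omega$ force escape from the saddle. We then show that escape can be delayed until those approximations appear.

\begin{lemma}\label{lmm:escape}
There is $\varepsilon_0>0$, depending only on $k$ and $s$, such that $\P(\theta_n\to0)=0$ in both of the following cases:
\begin{enumerate}[\bf(i)]
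\item $\varepsilon=0$;
\item $0<\varepsilon\leq\varepsilon_0$, $\omega$ is irrational and $\liminf_{q\to\infty}\frac1q\ln\dist(q\omega,\mathbb Z)=-\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $s>s_\star$, we can fix $\frac1k<\mu'<\mu$ with $s-\frac{\mu k}{2k+2}>\frac12$. Next, fix $\lambda\in(0,\frac14]$ so small that
\begin{equation}\label{eq:lambda}
\frac{(1+\lambda)(1+\lambda^2)^{k/2}}{k(1-\lambda)}<\mu',
\end{equation}
and set $\varepsilon_0=\frac14(\frac\lambda2)^k$. Let $\Omega_0=\{\theta_n\to0\}$ and $\nu_n=\sigma\sum_{l>n}\gamma_lX_l$. The vector $\nu_n$ is Gaussian with variance $\mathrm O(n^{1-2s})$. By the Borel-Cantelli lemma, $\|\nu_n\|=\mathrm o(R_n)$ almost surely, so that $\sup_{l\geq n}\|\nu_l\|=\mathrm o(t_n^{-1/k})$.

\step{Step 1. Almost surely on $\Omega_0$, $|A^\pi(\theta_{n-1})|\leq\mu'/t_n$ for all $\pi$ and all large $n$.}
Let $\tilde x_n=x_n-\nu_n^x$, where the superscript denotes the $x$-component. Then $\tilde x_{n+1}=\tilde x_n-\gamma_{n+1}b^x(\theta_n)$ and, on $\Omega_0$,
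\[
\|b^x(\theta_n)-r_n^kx_n\|\leq(2\varepsilon+\mathrm o(1))r_n^k\|x_n\|.
\]
Let $n$ be large. If $\|\tilde x_n\|\geq\lambda t_n^{-1/k}$, it follows that $\|\tilde x_{n+1}\|\leq(1-(1-\lambda)\gamma_{n+1}\|\tilde x_n\|^k)\|\tilde x_n\|$, and so
\[
\|\tilde x_{n+1}\|^{-k}\geq\|\tilde x_n\|^{-k}+k(1-\lambda)\gamma_{n+1}.
\]
Otherwise $\|\tilde x_{n+1}\|\leq2\lambda t_{n+1}^{-1/k}$, and so $\|\tilde x_{n+1}\|^{-k}\geq kt_{n+1}$. By induction,
\begin{equation}\label{eq:x}
\limsup_{n\to\infty}t_n\|x_n\|^k\leq\frac1{k(1-\lambda)}.
\end{equation}

To control $v_n$, we use the ODE method \cite{Ben99} after rescaling. Consider $\dot\theta=-b_0(\theta)$, where $b_0=r^k\theta-2v^{k+1}e-\varepsilon r^{k-2}V$ is the leading part of $b$ at the origin. Along its solutions,
\[
\tfrac{\mathrm d}{\mathrm dt}|v|\geq\big(2v^k-(1+2\varepsilon)r^k\big)|v|,\qquad\tfrac{\mathrm d}{\mathrm dt}\|x\|\leq-(1-2\varepsilon)r^k\|x\|.
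\]
On the cone $\mathcal K=\{|v|\geq\lambda\|x\|\}$, we have $v^k\geq4\varepsilon_0r^k$. Measure time with the clock $\int r^k\,\mathrm dt$, in which $\ln r$ has bounded speed. In $\mathcal K$, the ratio $\|x\|/|v|$ then decays at exponential rate at least $4\varepsilon_0$. Once this ratio is small, $|v|$ grows at exponential rate at least $\frac12$. Hence every solution that starts in $\mathcal K$ with $r=1$ reaches $\{r\geq3,\ |v|\geq2\lambda\|x\|\}$ within a bounded time, and stays in a fixed ball until then.

Suppose that $\theta_n\in\mathcal K$ and $r_n\geq\lambda t_n^{-1/k}$. The sequence $(\theta_l/r_n)_{l\geq n}$ is a perturbed Euler scheme with steps $\gamma_lr_n^k$ for the vector field $-r_n^{-k-1}b(r_n\,\cdot)$. On $\Omega_0$, as $n\to\infty$, these steps vanish and the field converges locally uniformly to $-b_0$. The partial sums of the perturbations are at most $2\sup_{l\geq n}\|\nu_l\|/r_n\to0$. By Gronwall's lemma, if $n$ is large enough, there is $n'>n$ with $\theta_{n'}\in\mathcal K$ and $r_{n'}\geq2r_n$. The argument applies again at $n'$, and iterating it contradicts $\theta_n\to0$.

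Thus, for large $n$, either $r_n<\lambda t_n^{-1/k}$ or $r_n^2\leq(1+\lambda^2)\|x_n\|^2$. Near the origin, $|A^\pi|\leq w(a+2\varepsilon r^k)\leq(1+\lambda)r^k$. The claim now follows from \eqref{eq:lambda} and \eqref{eq:x}.

\step{Step 2. Almost surely on $\Omega_0$, there are random $c_\pi\neq0$ such that}
\begin{equation}\label{eq:equiv}
\pi_n\sim c_\pi\exp\Big(-\sum_{l=1}^n\gamma_lA^\pi(\theta_{l-1})\Big).
\end{equation}
Fix $\pi$ and a large integer $p$. Let $\tilde A_l=A^\pi(\theta_{l-1})$ if this number has modulus at most $\mu'/t_l$, and $\tilde A_l=0$ otherwise. For $n\geq p$, define
\[
\Pi_n=\prod_{l=p+1}^n(1-\gamma_l\tilde A_l),\qquad M_n=\pi_p-\sigma\sum_{l=p+1}^n\frac{\gamma_lX_l^\pi}{\Pi_l}.
\]
As $\Pi_l$ is $\cF_{l-1}$-measurable, $(M_n)$ is a martingale. For $p$ large, $\big|\ln|1-\gamma_l\tilde A_l|\big|\leq\mu\ln(t_l/t_{l-1})$. Hence, by \eqref{eq:scales},
\[
|\Pi_l/\Pi_n|^{\pm1}\leq C(l/n)^{\frac{\mu k}{2k+2}},\quad l\geq n.
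\]
Put $\varsigma_n^2=n^{1-2s}|\Pi_n|^{-2}$. By the choice of $\mu$ and Burkholder's inequality, $M_n$ has a limit $M_\infty$, and
\[
\E_n[|M_\infty-M_n|^2]\geq c\varsigma_n^2,\qquad\E_n[|M_\infty-M_n|^4]\leq C\varsigma_n^4.
\]
The Cauchy-Schwarz inequality then gives
\[
\P(M_\infty\neq0\,|\,\cF_n)\geq\frac{\E_n[|M_\infty|^2]^2}{\E_n[|M_\infty|^4]}\geq\frac{(|M_n|^2+c\varsigma_n^2)^2}{8(|M_n|^4+C\varsigma_n^4)}\geq c'>0.
\]
By L\'evy's zero-one law, $M_\infty\neq0$ almost surely.

On the event that no truncation occurs after time $p$, \eqref{eq:mult} gives $\pi_n=\Pi_nM_n$. Since $\sum_l(\gamma_l/t_l)^2<\infty$, \eqref{eq:equiv} holds on that event. By Step~1, these events cover almost all of $\Omega_0$ as $p\to\infty$.

\step{Step 3. Resonances.}
Suppose $\P(\Omega_0)>0$, and fix an outcome in $\Omega_0$ that satisfies \eqref{eq:equiv}. Constants may now depend on this outcome. Write $\langle f\rangle_n=\sum_{l=1}^n\gamma_l(wf)(\theta_{l-1})$, and set
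\[
\Lambda_n=\langle a\rangle_n,\quad\Theta_n=\varepsilon\langle r^{k-2}D\rangle_n,\quad S_n=\varepsilon\langle r^{k-2}Q\rangle_n,\quad Y_n=\varepsilon\langle r^{k-2}\|y\|^2\rangle_n.
\]
Then \eqref{eq:equiv} reads
\begin{equation}\label{eq:orbit}
z_{+,n}\sim c_{z_+}\e^{-\Lambda_n+\ii\omega\Theta_n},\qquad z_{-,n}\sim c_{z_-}\e^{-\Lambda_n-\ii\Theta_n},\qquad y_{\pm,n}\sim c_{y_\pm}\e^{-\Lambda_n\pm S_n}.
\end{equation}
In particular $\Lambda_n\to\infty$. Using $|Q|\leq\|z\|^2\leq2D$ and \eqref{eq:equiv} for $v$, we obtain, for large $n$,
\begin{equation}\label{eq:ratio}
|v_n|/\|x_n\|\geq c\exp\big(2\langle v^k\rangle_n+Y_n-4\Theta_n\big).
\end{equation}

We claim that $Y_n-4\Theta_n$ is bounded below. This is clear if $\Theta_n$ is bounded, as it is when $\varepsilon=0$. Suppose then that $\Theta_n\to\infty$, and write $\Delta_l=\Theta_l-\Theta_{l-1}$, which tends to $0$. By \eqref{eq:orbit}, for large $l$,
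\begin{equation}\label{eq:incr}
S_l-S_{l-1}=\Delta_l\big(f(\Theta_{l-1})+\mathrm o(1)\big),\qquad Y_l-Y_{l-1}\geq c\Delta_l\cosh(2S_{l-1})\geq c\Delta_l|S_{l-1}|,
\end{equation}
where $f(t)=\varphi(c_{z_+}\e^{\ii\omega t},c_{z_-}\e^{-\ii t})$. By \eqref{eq:series},
\[
f(t)=\sum_{q,p\in\mathbb Z}f_{q,p}\,\e^{2\ii(q\omega-p)t}.
\]
This series converges absolutely, its frequencies are distinct, and $f_{0,0}=0$. All the terms $\varphi_\alpha$ that contribute to a given $f_{q,p}$ have the same argument. Keeping only $\alpha=(q,0,p,0)$, and using $c_{z_+}c_{z_-}\neq0$, we get
\begin{equation}\label{eq:coeff}
|f_{q,p}|\geq\e^{-Cq},\quad q\geq1,\ 0\leq p\leq q.
\end{equation}

Fix $q\geq1$. Let $p$ be the integer nearest to $q\omega$, and put $\varpi=2(q\omega-p)$. Summation by parts gives
\[
\Big|\sum_{l=1}^n(S_l-S_{l-1})\e^{-\ii\varpi\Theta_l}\Big|\leq|S_n|+|\varpi|\sum_{l=1}^n\Delta_l|S_{l-1}|.
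\]
Divide by $\Theta_n$. By \eqref{eq:incr} and the uniform continuity of $f$, Riemann sums may be replaced with integrals. So the left side tends to $|f_{q,p}|$, and $S_n/\Theta_n\to f_{0,0}=0$. With \eqref{eq:incr} and \eqref{eq:coeff}, this yields
\[
\liminf_{n\to\infty}\frac{Y_n}{\Theta_n}\geq\frac{c\,\e^{-Cq}}{\dist(q\omega,\mathbb Z)},
\]
where $c$ and $C$ do not depend on $q$. By (ii), the right side is unbounded in $q$. Hence $Y_n/\Theta_n\to\infty$, which proves the claim.

\step{Step 4. Contradiction.}
By \eqref{eq:ratio} and the claim, $|v_n|\geq c\|x_n\|$ for large $n$. Hence $\langle v^k\rangle_n\geq c\Lambda_n-C\to\infty$. A second use of \eqref{eq:ratio} gives $|v_n|/\|x_n\|\to\infty$. Then $A^v(\theta_n)\sim-r_n^k<0$, and \eqref{eq:equiv} prevents $v_n$ from tending to $0$. This contradicts the definition of $\Omega_0$.
\end{proof}

The lower bounds rest on a supermartingale estimate of the kind found in \cite{Kus67}.

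\begin{lemma}\label{lmm:confine}
Let $U_n\colon\R^7\to[0,\infty]$, $p\leq n\leq N$, be continuous, smooth where finite, and nonincreasing in $n$. Let $L\geq1$ and $\zeta\geq0$. Suppose that
\begin{align*}
r\leq2\quad\text{and}\quad\|\nabla U_n\|^2+\|\nabla^2U_n\|&\leq LR_n^{-2}&&\text{on }\{U_n\leq2\},\\
-b^\top\nabla U_n&\leq\zeta+LR_n^k&&\text{on }\{U_n\leq1\}.
\end{align*}
Then, for a constant $C$ that depends only on $k$, $\sigma$ and $(\gamma_n)$,
\[
\P\Big(\max_{p\leq n\leq N}U_n(\theta_n)\geq1\,\Big|\,\cF_p\Big)\leq U_p(\theta_p)+\zeta t_N+CLp^{s_\star-s}.
\]
\end{lemma}

\begin{proof}
Let $\chi$ be smooth and nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty]$. The functions $W_n=\chi\circ U_n$ are smooth on $\R^7$, with $\|\nabla^2W_n\|\leq CLR_n^{-2}$ and $0\leq W_{n+1}\leq W_n$. On $\{U_n(\theta_n)<1\}$, Taylor's formula gives
\[
\E_n[W_{n+1}(\theta_{n+1})]\leq W_n(\theta_n)+\gamma_{n+1}(\zeta+LR_n^k)+CL\gamma_{n+1}^2R_n^{-2}.
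\]
We have $\sum_{n\geq p}\gamma_{n+1}R_n^k\leq Cp^{s_\star-s}$ and $\sum_{n\geq p}\gamma_{n+1}^2R_n^{-2}\leq Cp^{2(s_\star-s)}$. It remains to stop at the first $n$ such that $U_n(\theta_n)\geq1$.
\end{proof}

\begin{lemma}\label{lmm:stall}
Fix $\varepsilon\in(0,\frac14]$. For each integer $j\geq1$, there are $p_j\geq1$ and $\delta_j>0$, independent of $\omega$ and $N$, with the following property. If $N\geq p_j$ and
\begin{equation}\label{eq:dioph}
\dist(q\omega,\mathbb Z)\geq\frac{\e^{-jq}}{6q},\quad1\leq q\leq N,
\end{equation}
then $\P(F(\theta_n)>0\text{ for all }p_j\leq n\leq N)\geq\delta_j$.
\end{lemma}

\begin{proof}
No constant in this proof depends on $\omega$ or $N$.

\step{Step 1. An approximate primitive of $\varphi$.}
Define
\[
G=\sum_{\alpha\colon0<|q_\alpha|\leq N}\frac{\varphi_\alpha}{2\ii(q_\alpha\omega-p_\alpha)}.
\]
This is a smooth real function of $z\neq0$, homogeneous of degree zero. By \eqref{eq:modes},
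\begin{equation}\label{eq:cohom}
|(\omega\partial_+-\partial_-)G-\varphi|\leq2^{1-N}.
\end{equation}
On the cone $\{|u_+|^2\leq\frac12\e^{-j}\}$, condition \eqref{eq:dioph} bounds the term of index $\alpha$ by
\[
6|\alpha|\,\frac{|\alpha|!}{\alpha!\,4^{|\alpha|}}\,2^{-\alpha_1-\alpha_2}.
\]
These bounds add up to $\sum_{n\geq1}6n(\frac34)^n=72$. Each differentiation in $u$ multiplies the bound by at most $C_j|\alpha|$. On that cone, we therefore have
\begin{equation}\label{eq:G}
|G|\leq72,\qquad\|z\|\,\|\nabla G\|+\|z\|^2\|\nabla^2G\|\leq C_j.
\end{equation}

\step{Step 2. The Lyapunov functions.}
Set $U_n=\infty$ if $z=0$. Otherwise, set
\[
U_n=4\e^j\frac{|z_+|^2}{\|z\|^2}+4\e^{144}\,\frac{y_+^2\e^{-2G}+y_-^2\e^{2G}}{\|z\|^2}+\frac{8v^2}{\varepsilon\|z\|^2}+\|z\|^2+\frac{R_n^k}{\|z\|^k}.
\]
On $\{U_n\leq2\}$, the bounds \eqref{eq:G} apply, and
\begin{equation}\label{eq:cone}
\|y\|^2\leq\tfrac12\|z\|^2,\qquad v^2\leq\tfrac\varepsilon4\|z\|^2,\qquad r^2\leq2\|z\|^2\leq4,\qquad\|z\|\geq\tfrac12R_n.
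\end{equation}
On this set we thus have $F>0$ and $\|\nabla U_n\|^2+\|\nabla^2U_n\|\leq C_jR_n^{-2}$. We differentiate the five terms of $U_n$ there, along the vector field $-b/w$.
\begin{itemize}
\item The first term is constant.
\item The two parts of the second have logarithmic derivatives $\pm2\varepsilon r^{k-2}D\,(\varphi-(\omega\partial_+-\partial_-)G)$. These are $\mathrm O(2^{-N})$ by \eqref{eq:cohom}.
\item The third has logarithmic derivative $4v^k+2\varepsilon r^{k-2}(\|y\|^2-\|z\|^2)\leq r^{k-2}(4v^2-\varepsilon\|z\|^2)\leq0$, by \eqref{eq:cone}.
\item The fourth decreases, and the fifth has derivative $kaR_n^k\|z\|^{-k}\leq CR_n^k$.
\end{itemize}
As $w$ is bounded, Lemma~\ref{lmm:confine} applies with $L=C_j$ and $\zeta=C2^{-N}$.

\step{Step 3. Conclusion.}
Choose $p=p_j$ so large that $R_p\leq\frac1{16}$ and $\zeta t_N+CLp^{s_\star-s}\leq\frac14$ for all $N\geq p$. At the point where $z_-=\frac14$ and all other components vanish, $U_p\leq\frac18$. By \eqref{eq:G}, $U_p\leq\frac14$ on a ball around this point whose radius depends on neither $\omega$ nor $N$.

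Since $\|b\|\leq C(1+r)$, the vector $\theta_{p-1}-\gamma_pb(\theta_{p-1})$ is bounded in $L^2$, uniformly in $\omega$. Adding the independent Gaussian vector $-\sigma\gamma_pX_p$ puts $\theta_p$ in that ball with probability at least some $2\delta_j>0$. From there, with probability at least $\frac12$, we have $U_n(\theta_n)<1$ for all $p\leq n\leq N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Take $\varepsilon_0$ from Lemma~\ref{lmm:escape} and $(p_j,\delta_j)_{j\geq1}$ from Lemma~\ref{lmm:stall}. These numbers are fixed before $\omega$ is chosen. Pick integers $N_1<N_2<\cdots$ such that $N_j\geq p_{j+1}$ and $\psi_n\leq\delta_{j+1}$ for all $n>N_j$. Let $\omega$ be given by Lemma~\ref{lmm:omega} for this sequence.

By Lemma~\ref{lmm:escape}, $\theta_\infty\neq0$ almost surely, which proves (i). If $N_j<n\leq N_{j+1}$, Lemma~\ref{lmm:stall} with index $j+1$ and $N=N_{j+1}$ gives $\P(F(\theta_n)>0)\geq\delta_{j+1}\geq\psi_n$, which proves (ii).
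\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:constant}]
Choose integers $m_1<m_2<\cdots$ such that both $m_j$ and $|\inf F|/u_{m_j}$ are at least $\Gamma(j+1)$. Apply Theorem~\ref{thm:slow} with $\psi_{m_j}=\frac2j$, and $\psi_n=0$ for all other $n$. Let $\frac1{j+1}<\delta\leq\frac1j$, with $j$ large. With probability greater than $\delta$, we have $\tau>m_j$ and $F(\theta_{m_j})-F_\star>|\inf F|$. Hence $n_\delta>m_j$ and $C_\delta u_{m_j}\geq|\inf F|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:unbiased}]
Convergence to a global minimizer follows from Lemma~\ref{lmm:escape}. For large $N$, let $\lambda=(100\ln N)^{-1/k}$. For $n\leq N$, set $U_n=\infty$ if $x=0$, and otherwise
\[
U_n=\frac{v^2}{\lambda^2\|x\|^2}+8\lambda^k\ln\Big(1+\frac{\|x\|}{R_N}\Big)+\|x\|^2+\frac{R_n^k}{\|x\|^k}.
\]
On $\{U_n\leq1\}$, we have $|v|\leq\lambda\|x\|$, $\|x\|\geq R_N$ and $F>0$. There, the derivative of the first term along $-\nabla P$ is at most $4v^k\leq4\lambda^ka$, and that of the second is at most $-4\lambda^ka$. So Lemma~\ref{lmm:confine} applies with $\zeta=0$ and $L=C\lambda^{-2}$. Its last term is at most $\frac14$ for $p=\lceil(\ln N)^{C'}\rceil$, if $C'$ is a large constant.

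On the set $\{4R_p\leq\|x\|\leq5R_p,\ |v|\leq\lambda R_p\}$, each of the four terms of $U_p$ is at most $\frac1{16}$. By Lemma~\ref{lmm:density}, $\theta_p$ belongs to this set with probability at least $c\lambda R_p^7$. Therefore $\P(F(\theta_N)>0)\geq\frac c2\lambda R_p^7\geq(\ln N)^{-C}$.
\end{proof}

\section*{Conclusion}

For saddles of homogeneous type, the cost of confidence in biased SGD depends on the position of $s$ relative to $\frac1{2\beta}$. It is polylogarithmic below this value and polynomial at it. Above it, the cost admits no bound, even for analytic data and almost sure convergence to a global minimizer. A learning rate tuned for the best rate at fixed confidence may thus give no rate at all in expectation.

Two questions remain. Our upper bounds do not cover nonisolated or anisotropic saddles, for which the threshold need not be determined by $\beta$ alone. Also, for unbiased SGD we have only excluded polynomial tails. We do not know whether arbitrarily slow tails can occur without bias, under Gaussian noise, on an analytic landscape satisfying \Hy{H:F}.

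\appendix
\section{Ancillary Results}\label{apx}

\begin{lemma}\label{lmm:omega}
Let $N_1<N_2<\cdots$ be positive integers. There is an irrational $\omega\in(0,1)$ such that $\liminf_{q\to\infty}\frac1q\ln\dist(q\omega,\mathbb Z)=-\infty$ and, for all $j\geq1$,
\[
\dist(q\omega,\mathbb Z)\geq\frac{\e^{-jq}}{6q},\quad1\leq q\leq N_j.
\]
\end{lemma}

\begin{proof}
Let $j(q)=\min\{j\colon q\leq N_j\}$, which is nondecreasing and unbounded, and let $E(q)=\e^{j(q)q}$. Define the continued fraction $\omega=[0;a_1,a_2,\dots]$ and its denominators by
\[
q_{-1}=0,\qquad q_0=1,\qquad a_{l+1}=\lceil E(q_l)\rceil,\qquad q_{l+1}=a_{l+1}q_l+q_{l-1}.
\]
Then $E(q_l)\leq q_{l+1}\leq3q_lE(q_l)$. By the classical properties of convergents \cite{Khi64}, $\dist(q_l\omega,\mathbb Z)\leq1/q_{l+1}$, and $\dist(q\omega,\mathbb Z)\geq1/(2q_{l+1})$ for $1\leq q<q_{l+1}$. The first bound gives the lower limit. For $q_l\leq q<q_{l+1}$, the second gives $\dist(q\omega,\mathbb Z)\geq1/(6qE(q))$.
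\end{proof}

\begin{lemma}\label{lmm:density}
In the setting of Proposition~\ref{prp:unbiased}, there is $c>0$ such that, for all $p\geq1$, the density of $\theta_p$ is at least $c$ on $B(0,6R_p)$.
\end{lemma}

\begin{proof}
With respect to the law of the Gaussian walk with increments $-\sigma\gamma_lX_l$, the path $(\theta_1,\dots,\theta_p)$ has density $\e^{-\Xi/\sigma^2}$, where
\[
\Xi=\sum_{l=1}^p\Big(\frac{\nabla F(\theta_{l-1})^\top(\theta_l-\theta_{l-1})}{\gamma_l}+\frac12\|\nabla F(\theta_{l-1})\|^2\Big).
\]
The density of the walk at time $p$ is at least $c$ on $B(0,6)$. Let $\E^\vartheta$ denote expectation for the walk conditioned to end at $\vartheta\in B(0,6R_p)$. By Jensen's inequality, it suffices to bound $\E^\vartheta[\Xi]$ above, uniformly in $p$ and $\vartheta$.

Put $\Sigma_l=\sum_{i=l}^p\gamma_i^2$, so that $c\gamma_l^2\min(l,p-l+1)\leq\Sigma_l\leq Cl^{1-2s}$. Under $\E^\vartheta$, the vector $\theta_{l-1}-\vartheta$ is Gaussian, with mean $(\Sigma_l/\Sigma_1)(\theta_0-\vartheta)$ and covariance at most $\sigma^2\Sigma_lI$. Moreover,
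\[
\E^\vartheta[\theta_l-\theta_{l-1}\,|\,\theta_{l-1}]=\frac{\gamma_l^2}{\Sigma_l}(\vartheta-\theta_{l-1}).
\]
We have $\|\nabla F\|\leq Cr^{k+1}$, $R_p^{k+1}=p^{-1/2}$ and $q\coloneqq(s-\frac12)(k+1)>\frac12$. So the $L^2$ norm of $\nabla F(\theta_{l-1})$ is at most $h_l\coloneqq C(p^{-1/2}+l^{-q})$. By the Cauchy-Schwarz inequality,
\[
\E^\vartheta[\Xi]\leq C\sum_{l=1}^p\Big(\frac{h_l}{\sqrt{\min(l,p-l+1)}}+h_l^2\Big)\leq C.\qedhere
\]
\end{proof}

\begin{thebibliography}{HKKP18}
\small
\bibitem[Arm+26]{Arm+26} A.~Armacki, D.~Bajovi\'c, D.~Jakoveti\'c, S.~Kar and A.~H.~Sayed. Tight long-term tail decay of (clipped) SGD in non-convex optimization. arXiv:2602.05657.
\bibitem[BD96]{BD96} O.~Brandi\`ere and M.~Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32, 1996.
\bibitem[Ben99]{Ben99} M.~Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.
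\bibitem[DK24]{DK24} S.~Dereich and S.~Kassing. Convergence of stochastic gradient descent schemes for {\L}ojasiewicz-landscapes. arXiv:2102.09385.
\bibitem[Du+17]{Du+17} S.~S.~Du, C.~Jin, J.~D.~Lee, M.~I.~Jordan, B.~P\'oczos and A.~Singh. Gradient descent can take exponential time to escape saddle points. \emph{NeurIPS}, 2017.
\bibitem[Fur61]{Fur61} H.~Furstenberg. Strict ergodicity and transformation of the torus. \emph{Amer. J. Math.} 83, 1961.
\bibitem[HKKP18]{HKKP18} F.~Haiden, L.~Katzarkov, M.~Kontsevich and P.~Pandit. Iterated logarithms and gradient flows. arXiv:1802.04123.
\bibitem[Kar18]{Kar18} K.~Karatapanis. One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760.
\bibitem[Khi64]{Khi64} A.~Ya.~Khinchin. \emph{Continued Fractions}. University of Chicago Press, 1964.
\bibitem[KK26]{KK26} S.~Kassing and T.~Kruse. Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: a geometric approach. arXiv:2605.14663.
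\bibitem[KMP00]{KMP00} K.~Kurdyka, T.~Mostowski and A.~Parusi\'nski. Proof of the gradient conjecture of R.~Thom. \emph{Ann. of Math.} 152, 2000.
\bibitem[KS80]{KS80} N.~V.~Krylov and M.~V.~Safonov. A certain property of solutions of parabolic equations with measurable coefficients. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 44, 1980.
\bibitem[Kus67]{Kus67} H.~J.~Kushner. \emph{Stochastic Stability and Control}. Academic Press, 1967.
\bibitem[Lou24]{Lou24} A.~Louzi. Stochastic gradient descent revisited. arXiv:2412.06070. Numbering follows the version of March 2025.
\bibitem[Pem90]{Pem90} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 1990.
\bibitem[Pem91]{Pem91} R.~Pemantle. When are touchpoints limits for generalized P\'olya urns? \emph{Proc. Amer. Math. Soc.} 113, 1991.
\bibitem[Qiu+26]{Qiu+26} J.~Qiu, B.~Ma, A.~Milzarek and J.~Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov-Perron framework. arXiv:2608.03001.
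\bibitem[Shk67]{Shk67} M.~D.~Shklover. On classical dynamical systems on the torus with continuous spectrum. \emph{Izv. Vyssh. Uchebn. Zaved. Mat.}, 1967.
\bibitem[Tad15]{Tad15} V.~B.~Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Process. Appl.} 125, 2015.
\bibitem[Wei+24]{Wei+24} S.~Weissmann, S.~Klein, W.~Azizian and L.~D\"oring. Almost sure convergence rates of stochastic gradient methods under gradient domination. arXiv preprint, 2024.
\end{thebibliography}

\end{document}
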